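# The Communication Cost of Storage Capacity in Associative Neural Networks with a Positive Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of $n$ threshold neurons without self-connections is required to store random binary vectors as fixed points with a fixed positive margin. Each neuron sees the vectors one at a time, keeps $q$ bits per synapse, and updates them by an arbitrary rule. The neurons may also broadcast $B$ bits in all. Put $\Lambda=\log(n^2/(B+1))$. When each vector is shown once, the optimal capacity is asymptotically $n\log\Lambda/(2\Lambda)$, provided that $\Lambda$ exceeds every power of $\log\log n$ and $C\log n\le q\le e^{o(\Lambda)}$. For $B=n^\theta$, $0\le\theta<2$, this is $n\log\log n/((4-2\theta)\log n)$. With bounded $q$ and a bounded number of passes in the same order, linear capacity requires $B=\Omega(n^2)$. Conversely, for every $\alpha<2$, one pass with $q=O(1)$ and $B=O(n^2)$ stores $\alpha n$ vectors with some positive margin. The impossibility results hold even if the broadcast bits come from a teacher who knows all the vectors. The margin is essential: bare fixed points can be obtained at any load $\alpha<1$ with $q=O(\log n)$ and $B=O(n\log^2n)$.

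## I. Introduction

### A. Local and Nonlocal Learning

Venkatesh and Psaltis [1] compared two ways of storing random binary vectors, called *datums*, in a network of $n$ neurons [2]. The outer-product algorithm is local and has capacity $n/(4\log n)$ [3]. The spectral algorithm has capacity $n$, half the limit set by Cover's theorem [4]. With equal eigenvalues it too can discard each datum after one look, but every neuron must then learn the error made by every other neuron on that datum.

This comparison leaves open whether the traffic between neurons is what buys linear capacity, and how much of it is needed. We answer these questions for storage with a positive margin [5], [6], optimizing over all learning rules. The capacity turns out to be governed by the number of bits exchanged per synapse. With a bounded memory per synapse, it can be linear only if that number stays bounded away from zero.

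Several earlier rules trade locality against capacity. Storkey's rule [7], whose capacity was estimated there heuristically as $n/\sqrt{2\log n}$, passes local fields between neurons. Perceptron-type rules approach the optimal capacity by seeing the datums many times [6], [8]. Baldi and Sadowski [9] proposed comparing learning algorithms by the information carried on a "learning channel."

The closest impossibility results concern a single machine with limited memory. Dagan, Kur, and Shamir [10] showed that finding a linear separator in one pass needs quadratic memory, for a specially constructed distribution; see also [11], [12]. Such bounds do not settle our question, because the neurons together have enough memory to record every datum. The scarce resource here is communication.

### B. Organization

Section II describes the model. Section III gives the one-pass capacity and an algorithm attaining it. Section IV determines the cost of linear capacity. Section V states the inequality behind the impossibility results, which is proved in Appendix I and applied in Appendix II. The constructions are analyzed in Appendix III.

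## II. Networks That Communicate While Learning

### A. Description of the Model

Let $\mathbb B=\{-1,1\}$. The datums $u^{(1)},\dots,u^{(m)}$ are independent and uniform in $\mathbb B^n$, and they form the rows of a matrix $U$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Logarithms are natural, and $y_\pm=\max(\pm y,0)$.

For a weight matrix $W$ with rows $w_i$, put
$$Y_{ij}(W)=u_i^{(j)}\langle w_i,u^{(j)}\rangle .$$
We always require $w_{ii}=0$, but we do not require symmetry. The matrix *stores the datums with margin $\kappa$* if $Y_{ij}(W)\ge\kappa|w_i|>0$ for all $i,j$. Every datum is then a fixed point of $u\mapsto\operatorname{sgn}(Wu)$.

*Definition:* In a *$(p,q,B)$-algorithm*, with $p,q\ge1$, each neuron has a register of $qn$ bits. The algorithm runs through a fixed schedule of steps of two kinds.

1) A *presentation* shows one datum to all neurons. The sequence $u^{(1)},\dots,u^{(m)}$ is presented $p$ times, always in this order.

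2) In a *broadcast*, each neuron computes a bit from its register, and the logical OR of these bits is delivered to all neurons. There are $B$ broadcasts.

After each step, every neuron replaces its register by an arbitrary function of the register and of what it has just received. The function may depend on the neuron and the step. At the end, $w_i$ is an arbitrary function of the register of neuron $i$.

An algorithm with $B=0$ is called *silent*. Silent algorithms include the local algorithms of [1] with $q$-bit weights and zero diagonal. They also include finite-precision perceptron and delta rules, with or without hidden synaptic variables.

### B. Storage Capacity and Margin

As in [1], capacity is defined by a zero-one law. A class of algorithms has *capacity* $C(n)$ at margin $\kappa$ if, for every $\varepsilon>0$, the best probability of storage with margin $\kappa$ tends to one when $m\le(1-\varepsilon)C(n)$ and to zero when $m\ge(1+\varepsilon)C(n)$.

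Without a margin the communication problem degenerates.

*Proposition 1:* Let $m\le\alpha n$, with $\alpha<1$ fixed. Some $(1,O(\log n),O(n\log^2n))$-algorithm makes all the datums fixed points with probability tending to one.

The neurons need only agree on one linear equation satisfied by all the datums, which each neuron then solves for its own state. A positive margin excludes such fragile solutions.

## III. The Capacity of One-Pass Learning

### A. Capacity as a Function of Communication

Put
$$\Lambda=\log\frac{n^2}{B+1},$$
so that about $e^{-\Lambda}$ bits are broadcast per synapse.

*Theorem 1:* Fix $\kappa,\varepsilon>0$. Suppose that $\Lambda\to\infty$ and $\log q=o(\Lambda)$.

a) If $m\ge(1+\varepsilon)\,n\log\Lambda/(2\Lambda)$, then every $(1,q,B)$-algorithm stores the datums with margin $\kappa$ with probability $o(1)$.

b) Suppose also that $\log\Lambda/\log\log\log n\to\infty$ and $q\ge C\log n$, where $C$ is a suitable absolute constant. If $m\le(1-\varepsilon)\,n\log\Lambda/(2\Lambda)$, then some $(1,q,B)$-algorithm stores the datums with margin $\kappa$ with probability $1-o(1)$.

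*Corollary 1:* Let $C\log n\le q\le n^{o(1)}$ and $B+1=n^{\theta+o(1)}$, with $0\le\theta<2$. At every fixed positive margin, the capacity of $(1,q,B)$-algorithms is
$$\frac{n\log\log n}{(4-2\theta)\log n}.$$

Thus $n^{1.99}$ broadcast bits improve on silence by only a constant factor.

### B. An Optimal Algorithm

Set aside three disjoint groups of $N_0+1$, $N_1+1$, and $N_2+1$ neurons. Neuron $i$ takes $N_g$ inputs from group $g$, never including itself. Suppressing $i$, let $x_j^g\in\mathbb B^{N_g}$ list the products $u_i^{(j)}u_l^{(j)}$ over these inputs $l$. The weights on the three groups are
$$\frac1{N_0}\sum_j\lambda_jx_j^0,\qquad \frac1{N_1}\sum_jc_jx_j^1,\qquad\frac1{N_2}\sum_ja_jx_j^2. \tag{3.1}$$
The first part is an outer-product rule with geometrically decreasing strengths $\lambda_j$. Its crosstalk on datum $j$ has a past and a future component,
$$P_j=\frac1{N_0}\sum_{l<j}\lambda_l\langle x_l^0,x_j^0\rangle,\qquad F_j=\frac1{N_0}\sum_{l>j}\lambda_l\langle x_l^0,x_j^0\rangle .$$
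The other two parts repair unusually large negative values of these components. For a small constant $\gamma>0$, we take
$$c_j=(-P_j-\gamma)_+,\qquad a_j=\big(-F_j-(1-4\gamma)\lambda_j\big)_+ . \tag{3.2}$$

Neuron $i$ observes $P_j$ when datum $j$ arrives, so the first repair is silent. It cannot observe $F_j$, because by then it has discarded the datum. We therefore make neuron $j$ the *keeper* of datum $j$. The keeper stores the datum and accumulates $F_j$ for all $n$ neurons, which takes one number per synapse. After the pass, each keeper holding a nonzero $a_j$ broadcasts its nonzero values and the part of its datum in group 2.

Weighted outer-product rules go back at least to [13]. The use of fresh inputs for successive repairs is due to Kim and Roche [14].

## IV. The Cost of Linear Capacity

Repeated presentation is a poor substitute for communication. Let $\log^*y$ be the number of logarithms needed to bring $y$ to at most one.

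*Theorem 2:* For all $\alpha,\kappa>0$ there is a constant $C_1$ such that the following holds for large $n$. If $m\ge\alpha n$ and
$$p\le\log^*\frac{n^2}{q(B+n)}-C_1,$$
then every $(p,q,B)$-algorithm stores the datums with margin $\kappa$ with probability at most $2e^{-n}$.

*Theorem 3:* For each $\alpha\in(0,2)$ there are constants $\kappa,q,C_2>0$ such that some $(1,q,C_2n^2)$-algorithm stores $\lceil\alpha n\rceil$ datums with margin $\kappa$ with probability $1-o(1)$.

*Corollary 2:* Fix $\alpha\in(0,2)$, a sufficiently small margin, a sufficiently large constant $q$, and any number of passes. The least number of broadcasts needed to store $\lceil\alpha n\rceil$ datums with probability tending to one is $\Theta(n^2)$.

This is a constant number of bits per neuron per datum. The spectral recursion of [1] sends one number per neuron per datum.

## V. Later Learning Acts as Noise

### A. Reduction to a Protocol

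Fix a string $\sigma\in\{0,1\}^B$ and deliver it at the broadcast steps regardless of the data. The result is a silent algorithm, which agrees with the original one whenever the true broadcasts equal $\sigma$. Hence, for any event $\mathcal E$ concerning the data,
$$\mathbf P(\text{storage},\ \mathcal E)\le2^B\max_{\text{silent}}\mathbf P(\text{storage},\ \mathcal E). \tag{5.1}$$
We use nothing else about the broadcasts. Theorems 1-a) and 2 therefore hold even when a teacher who knows $U$ chooses the bits.

To use (5.1), we must bound the success probability of silent algorithms on an exponential scale that can be as large as $n^2$. This requires treating many neurons at once, although they all see the same data.

Consider neurons $1,\dots,k$. A $k\times n$ matrix is *admissible* if its rows have norm at most one and its entries $(i,i)$ vanish. In a *$p$-round protocol*, players $1,\dots,K$ hold consecutive blocks of datums. In each round they append, in turn, messages of fixed lengths to a public transcript. The output is an admissible matrix determined by the transcript.

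A silent algorithm gives such a protocol. Each message consists of the $k$ registers at the end of a block, and the nonzero output rows are normalized. If there are datums after the last block, we condition on them and regard them as part of the algorithm.

Let $\bar Y_{ia}(W)$ be the average of $Y_{ij}(W)$ over block $a$. Define the *deficit*
$$D_\kappa(W)=\frac1{kn}\sum_{i\le k}\sum_j\big(\kappa-Y_{ij}(W)\big)_+^2,$$
where $j$ runs over the players' datums. Call a matrix of signs *bounded* if its operator norm is at most $C_0\sqrt n$. We choose the absolute constant $C_0\ge1$ so that a random sign matrix with at most $2n$ rows and $n$ columns is bounded with probability at least $1-e^{-n}$ [18].

### B. The Main Inequality

*Proposition 2:* There is an absolute constant $\zeta_*>0$ such that the following holds for large $n$. Let
$$(\log n)^{-100}\le\zeta\le\zeta_*,\qquad 0\le t\le\zeta^{-1/4},\qquad 1\le k\le\zeta^{22}n .$$
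Put $\pi=e^{-(t+7)^2/2}$ and $H=\zeta^{10}\pi kn$, and assume $H\ge2$. Consider a protocol with at most $\zeta^{20}n^2$ bits, and a player $a$ holding $b$ datums, where $\zeta^{1/4}n\le b\le n$.

The transcript through the last message of player $a$ determines a list of at most $\exp(2\zeta^4kn)$ admissible matrices with the following property. Outside an event of probability $e^{-2H}$, if block $a$ is bounded and the output satisfies $D_0(W)\le\zeta^5\pi$, then some $V$ on the list satisfies
$$t\,|w_i-v_i|\le\bar Y_{ia}(W)_++\zeta^{1/5} \tag{5.2}$$
for all but $3\zeta k$ neurons $i$.

Here $V$ is a forecast of the final weights. Whatever is learned afterwards acts on block $a$ as noise, so that block needs a margin of about $t$ standard deviations. The next proposition shows that a forecast gives no margin to datums not yet seen.

*Proposition 3:* For a fixed admissible $V$, a block $c$ of $b$ datums, and $\delta>0$,
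$$\mathbf P\Big(\sum_{i\le k}|\bar Y_{ic}(V)|\ge\delta k,\ \text{block $c$ bounded}\Big)\le2^k\exp\Big(-\frac{\delta^2b^2k}{4C_0^2n}\Big).$$

In one pass, these two facts force the margins to grow geometrically from the last block back to the first. Since the weights have unit norm, the growth must stop after about $n\log\Lambda/(2\Lambda)$ datums.

## VI. Conclusion

At positive margin and with limited synaptic memory, the gap between logarithmic and linear capacity is a matter of communication. In the range of Theorem 1, broadcasting $e^{-\Lambda}$ bits per synapse yields a one-pass capacity of $n\log\Lambda/(2\Lambda)$. A constant number of bits per synapse suffices for every load below two.

Two gaps remain. We have not matched Theorem 1-a) when $\Lambda$ is at most a power of $\log\log n$. For growing $q=o(n)$, our bounds on the cost of linear capacity are $\Omega(n^2/q)$ and $O(n^2)$.

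## Appendix I

Throughout this appendix, $C$ denotes absolute constants, and $\zeta_*$ is small compared with their reciprocals. A random vector $z$ is *$L$-spread* if $\mathbf P(\langle z,e\rangle\ge s)\le e^{-Ls^2}$ for all unit vectors $e$ and all $s\ge0$. Besides the inequalities of Hoeffding and Bernstein, we use four standard facts.

**(F1)** If a subset of $\mathbb B^n$ has measure at least $e^{-2d}$, a uniform point lies within Hamming distance $2\sqrt{nd}$ of it with probability at least $1-e^{-2d}$. This follows from the bounded differences inequality.

**(F2)** (Talagrand [19].) Let $f\ge0$ be convex and $\lambda$-Lipschitz, let $x$ be a vector of independent uniform signs, and let $h\ge1$. Then $f(x)\ge(\mathbf Ef^2)^{1/2}-C\lambda\sqrt h$ with probability at least $1-e^{-h}$.

**(F3)** (Talagrand's comparison theorem [20], [18, Sec. 8.6].) Let $z$ be $L$-spread, $T$ a bounded set containing $0$, $g$ a standard Gaussian vector, and $h\ge1$. With probability at least $1-e^{-h}$,
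$$\sup_{y\in T}\langle z,y\rangle\le\frac C{\sqrt L}\Big(\mathbf E\sup_{y\in T}\langle g,y\rangle+\sqrt h\,\sup_{y\in T}|y|\Big).$$
We call the expectation on the right the *width* of $T$.

**(F4)** For $R\ge1$, at most $(CR)^N$ points of $\mathbb Z^N$ have norm at most $R\sqrt N$.

The first lemma is in the spirit of the measure decompositions of Eldan [15].

*Lemma 1:* Let $w$ be a random vector on a finite probability space, with $|w|^2\le k$, and let $L,h>0$. Apart from a set of probability at most $e^{-h}$, the space splits into at most $e^{kL+h}$ pieces. Each piece has a center $v$ in the convex hull of the values of $w$. On that piece $|w-v|^2\le k$, and $w-v$ is conditionally $L$-spread.

*Proof:* Let $R$ be the part not yet assigned, and suppose $\mathbf P(R)>e^{-h}$. Choose $v,r$ to minimize
$$Lr^2-\log\mathbf P\big(R\cap\{|w-v|\le r\}\big),$$
and let the intersection $A$ be the next piece. Comparison with $(v,r)=(0,\sqrt k)$ gives $r^2\le k$ and $\mathbf P(A)\ge e^{-kL-h}$. This bounds the number of pieces.

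On the part of $A$ where $\langle w-v,e\rangle\ge s$, we have $|w-v-se|^2\le r^2-s^2$. By minimality, that part has probability at most $e^{-Ls^2}\mathbf P(A)$. In particular, no hyperplane strictly separates $v$ from $w(A)$. ∎

The next lemma adapts the thickness argument of Raz and McKenzie [16].

*Lemma 2:* Let $S>0$ and $d\ge\log4b$. For each $J\subseteq\{1,\dots,b\}$, let $T_J\subseteq(\mathbb B^n)^J$ have measure at least $1/2$. For every $X\in(\mathbb B^n)^b$ outside a set of measure $e^{-S}$, there are $J$ and $X'\in T_J$ with
$$|J|\ge b-S/d,\qquad |x_j-x_j'|^2\le8\sqrt{nd}\quad(j\in J).$$

*Proof:* Suppose the set $A$ of exceptions has measure $\mu(A)>e^{-S}$. Write $A_J$ for its projection on the rows in $J$, and choose $J$ to maximize $\mu(A_J)e^{d|J|}$. Then $|J|\ge b-S/d$, and $\mu(A_{J\setminus\{j\}})\le e^d\mu(A_J)$ for $j\in J$.

A *line* is obtained by fixing all rows but one. Starting from $A_J$, repeatedly delete the remaining points of any line on which their density is below $e^{-d}/2b$. The deleted measure is at most
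$$\sum_{j\in J}\mu(A_{J\setminus\{j\}})\frac{e^{-d}}{2b}\le\frac{\mu(A_J)}2 .$$
So a nonempty set $A'$ remains, with density at least $e^{-2d}$ on every line it meets.

Reveal a uniform $X'\in(\mathbb B^n)^J$ row by row, and build a point of $A'$ alongside it. At each stage, the choices of the next row that can be completed to a point of $A'$ have measure at least $e^{-2d}$. By (F1), one of them is within Hamming distance $2\sqrt{nd}$ of $x_j'$, except with probability $1/4b$. The construction therefore succeeds with probability at least $3/4$, and hence for some $X'\in T_J$. This contradicts the definition of $A$. ∎

*Lemma 3:* Let $t,\zeta,\pi$ be as in Proposition 2. If $e$ is a unit vector with entries at most $\zeta$ in modulus and $x$ is uniform in $\mathbb B^n$, then $\mathbf P(\langle x,e\rangle\ge t+3)\ge2\pi$.

*Proof:* Put $\tau=t+5$, so that $\tau^3\zeta\le1$. Let $\mathbf Q$ be the product measure on $\mathbb B^n$ with mean $\tau e$. By Chebyshev's inequality, $|\langle x,e\rangle-\tau|\le2$ with $\mathbf Q$-probability at least $3/4$. On this event, the inequality $\log(1+y)\le y-y^2/2+y^3/3$ gives
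$$\log\frac{d\mathbf Q}{d\mathbf P}=\sum_l\log(1+\tau e_lx_l)\le\frac{\tau^2}2+2\tau+\frac13 .$$
Its $\mathbf P$-probability is therefore at least $2e^{-(\tau+2)^2/2}$. ∎

### Proof of Proposition 2

Put $L=\zeta^4n$, so that $H/L=\zeta^6\pi k$. Let $X$, with rows $x_j$, be block $a$.

*Step 1: The list.* Fix the transcript through the last message of player $a$. The inputs producing it form a product $\mathcal A\times\mathcal B$, where $\mathcal A$ concerns players $1,\dots,a$ and $\mathcal B$ the others. On this product, $W$ is a function of the second factor alone.

Apply Lemma 1 to $W$ on $\mathcal B$, with $h=3H$. The centers are admissible and number at most $e^{2kL}$. They form the list. For a piece with center $V$, let $\nu$ be the conditional law on the piece, and put $Z=W-V$. Given any point of $\mathcal A$, the transcript, and the piece, the second factor has law $\nu$.

*Step 2: Regularity of $Z$.* Let $\rho=\lfloor H/n\rfloor$. The matrices of rank at most $\rho+1$ in the Frobenius unit ball have width at most $2\sqrt{(\rho+1)n}$. By (F3), except with $\nu$-probability $e^{-3H}$, the largest $\rho+1$ squared singular values of $Z$ sum to at most $C(\rho+1)n/L$. Splitting off the largest $\rho$ gives
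$$Z=Z'+Z'',\qquad\|Z'\|^2\le Cn/L,\qquad|Z''|^2\le CH/L, \tag{A.1}$$
with $Z''=0$ if $\rho=0$.

Call an entry of $Z$ *large* if its modulus exceeds $\zeta^2$. There are at most $k\zeta^{-4}$ large entries. Apply (F3) to vectors of this sparsity in the unit ball. Except with $\nu$-probability $e^{-3H}$,
$$\sum_{\text{large}}z_{il}^2\le C(k\zeta^{-4}\log n+H)/L\le\zeta^5k. \tag{A.2}$$
Call $Z$ *regular* if (A.1) and (A.2) hold.

*Step 3: An independent block.* Fix signs $s_{ij}$, real thresholds $\theta_{ij}$, and a set $J$ of rows. For $X'\in(\mathbb B^n)^J$ define
$$F(X',Z)^2=\sum_{i\le k}\sum_{j\in J}\big(\theta_{ij}+s_{ij}\langle x_j',z_i\rangle\big)_-^2,\qquad \bar F(Z)^2=\mathbf E_{X'}F(X',Z)^2,$$
where $X'$ is uniform.

Let $Z$ be regular, and put $M^2=nH/L=\zeta^6\pi kn$. Replacing $Z$ by $Z'$ changes $\bar F$ by at most $\sqrt b\,|Z''|\le CM$. It changes $F$ by at most $CM$ if $X'$ is bounded. The function $F(\cdot,Z')$ is convex and $\|Z'\|$-Lipschitz. By (F2), the probability that $X'$ is bounded but violates
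$$F(X',Z)\ge\bar F(Z)-CM \tag{A.3}$$
is at most $e^{-4H}$.

Let $T_J$ consist of the bounded $X'$ for which the regular $Z$ violating (A.3) have $\nu$-probability at most $e^{-3H}$. By Markov's inequality, $T_J$ has measure at least $1-e^{-H}-e^{-n}\ge1/2$.

*Step 4: The actual block.* Apply Lemma 2 to these sets, with $S=\zeta^{19}n^2$ and $d=\zeta^{17}n$. Do so for every transcript, every piece, every sign array, and every array of thresholds in $\zeta\mathbb Z$ with norm at most $2C_0\sqrt{kn}$. By (F4) and the bound on $k$, there are at most $\exp(C\zeta^{20}n^2)$ choices. The exceptional blocks thus have total probability at most $e^{-3H}$.

Now fix a transcript, a piece, and a point of $\mathcal A$ whose block $X$ is bounded and not exceptional. Choose $s_{ij}=u_i^{(j)}$, and choose $\theta_{ij}\in\zeta\mathbb Z$ with
$$Y_{ij}(V)+\zeta\le\theta_{ij}\le Y_{ij}(V)+2\zeta .$$
This array is among those considered, because $\sum_jY_{ij}(V)^2\le C_0^2n$ for each $i$. We obtain a set $J$ omitting at most $\zeta^2n$ rows, and some $X'\in T_J$. The matrix $E=X_J-X'$ satisfies $\|E\|\le2C_0\sqrt n$, and its rows satisfy $|E_j|^2\le\zeta^8n$. None of these objects depends on $Z$.

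*Step 5: The two blocks give nearly the same fields.* Let $s=\lceil\zeta^3\pi kn\rceil$. Apply (F3) to the matrices $AE$, where $|A|\le1$ and $A$ has at most $s$ nonzero entries.

Among at most $kn$ centered Gaussian variables of variance at most $\sigma^2$, the largest $s$ squares have expected sum at most $Cs\sigma^2\log(ekn/s)$. This follows from Jensen's inequality and needs no independence. Since $\log(ekn/s)\le1/\zeta$, our set has squared width at most $Cs\zeta^7n$. Except with $\nu$-probability $e^{-3H}$, the largest $s$ of the numbers $\langle E_j,z_i\rangle^2$ therefore sum to at most
$$C(s\zeta^7n+nH)/L\le\zeta^2s .$$
All the others are then at most $\zeta^2$, so
$$\sum_{i\le k}\sum_{j\in J}\big(|\langle E_j,z_i\rangle|-\zeta\big)_+^2\le\zeta^2s\le2\zeta^5\pi kn. \tag{A.4}$$

By the choice of thresholds,
$$Y_{ij}(W)\le\theta_{ij}+s_{ij}\langle x_j',z_i\rangle+\big(|\langle E_j,z_i\rangle|-\zeta\big)_+ .$$
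Suppose $D_0(W)\le\zeta^5\pi$. The triangle inequality and (A.4) give $F(X',Z)^2\le C\zeta^5\pi kn$. Since $X'\in T_J$, we may also assume (A.3), at a cost of $e^{-3H}$ in $\nu$-probability. Hence
$$\bar F(Z)^2\le C\zeta^5\pi kn. \tag{A.5}$$

*Step 6: Few forecast fields are low.* Call a pair $(i,j)$ *low* if $|z_i|\ge2\zeta$ and $Y_{ij}(V)<t(|z_i|-\zeta)$. By (A.2), for all but $\zeta^3k$ neurons the large entries of $z_i$ have norm at most $\zeta$.

Consider a low pair with such an $i$ and with $j\in J$. The remaining entries of $z_i$ have norm $r\ge|z_i|-\zeta\ge\zeta$, and $\theta_{ij}\le(t+2)r$. Apply Lemma 3 to these entries and use symmetry for the large ones. For uniform $x$, this gives $s_{ij}\langle x,z_i\rangle\le-(t+3)r$ with probability at least $\pi$. The pair therefore contributes at least $\pi\zeta^2$ to $\bar F(Z)^2$. By (A.5), the total number of low pairs is at most
$$C\zeta^3kn+\zeta^3kn+\zeta^2kn\le2\zeta^2kn .$$

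All but $2\zeta k$ neurons thus belong to at most $\zeta n$ low pairs. For such a neuron with $|z_i|\ge2\zeta$, use the Cauchy–Schwarz inequality on the low pairs, together with $|z_i|\le2$, to get
$$\bar Y_{ia}(V)\ge\Big(1-\frac{\zeta n}b\Big)t(|z_i|-\zeta)-\frac{C_0\sqrt\zeta\,n}b\ge t|z_i|-C\zeta^{1/4}. \tag{A.6}$$

*Step 7: From $V$ to $W$.* We have $\bar Y_{ia}(W)-\bar Y_{ia}(V)=\langle h_i,z_i\rangle$, where $h_i=b^{-1}\sum_js_{ij}x_j$ has norm at most $C_0\zeta^{-1/8}$. Apply (F3) to the matrices with rows $c_ih_i$, where $|c|\le1$. Except with $\nu$-probability $e^{-3H}$,
$$\sum_i\langle h_i,z_i\rangle^2\le C\zeta^{-1/4}(k+H)/L\le\zeta^5k .$$
So the two averages differ by at most $\zeta$ for all but $\zeta^3k$ neurons. With (A.6), this gives (5.2) when $|z_i|\ge2\zeta$. When $|z_i|<2\zeta$, (5.2) is immediate.

The excluded events have total probability at most $7e^{-3H}\le e^{-2H}$. ∎

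### Proof of Proposition 3

Fix signs $s_1,\dots,s_k$. Let $A$ be the $n\times n$ matrix with rows $s_iv_i$, padded with zero rows. Let $X_1,\dots,X_n$ be the columns of the block. Since $A$ has zero diagonal,
$$b\sum_is_i\bar Y_{ic}(V)=\sum_l\Big\langle X_l,\sum_{l'<l}(A_{ll'}+A_{l'l})X_{l'}\Big\rangle .$$
The partial sums over $l$ form a martingale. Stop it once the columns already revealed cease to form a bounded matrix. The increments are then conditionally sub-Gaussian, with variance parameters summing to at most $2C_0^2n|A|^2\le2C_0^2nk$. Apply the Azuma–Hoeffding bound and sum over the $2^k$ choices of signs. ∎

## Appendix II

### Proof of Theorem 1-a)

Fix a small $\gamma>0$, and set
$$\zeta=\Lambda^{-20},\qquad t^2=2(1-\gamma)\Lambda,\qquad k=\lfloor\zeta^{22}n/q\rfloor,$$
$$b=\lfloor\gamma n/\Lambda\rfloor,\qquad\beta=\frac bn,\qquad K=\Big\lceil\frac{\log\Lambda}{2\gamma(1-5\gamma)}\Big\rceil .$$
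If $\gamma$ is small in terms of $\varepsilon$, then $Kb\le\min(m,n)$ for large $n$. We use the first $K$ blocks of $b$ datums. A silent algorithm gives a one-round protocol with $Kkqn\le\zeta^{20}n^2$ bits. Since $\Lambda\le2\log n$ and $\log q=o(\Lambda)$, Proposition 2 applies, with
$$H=n^2e^{-(1-\gamma+o(1))\Lambda}=(B+1)e^{(\gamma+o(1))\Lambda}. \tag{B.1}$$

Let $h_{ic}$ be the average of $u_i^{(j)}u^{(j)}$ over block $c$, with coordinate $i$ set to zero. Let $\mathcal E$ be the event that all blocks are bounded and
$$\beta\sum_{c=1}^K\langle h_{ic},z\rangle^2\le(1+\gamma)|z|^2\quad\text{for all }i\le k,\ z\in\mathbb R^n. \tag{B.2}$$
For fixed $i$, the vectors $\sqrt\beta\,h_{ic}$ have independent sub-Gaussian coordinates of variance $1/n$, apart from coordinate $i$. By Bernstein's inequality, their Gram matrix is entrywise within $n^{-1/4}$ of the identity, except with probability $e^{-\Omega(\sqrt n)}$. Hence $\mathbf P(\mathcal E)\to1$.

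Apply Proposition 2 at each $a<K$. The list at $a$ depends only on blocks $1,\dots,a$. We may therefore apply Proposition 3, with $\delta=\sqrt\zeta$, to all its members and each block $c>a$. For each pair $a<c$, the exceptional probability is at most
$$\exp(2\zeta^4kn)\,2^k\exp(-\zeta^2kn)\le e^{-2H}.$$
All these exceptions together have probability at most $2K^2e^{-2H}$.

Suppose that none occurs, that $\mathcal E$ holds, and that the datums are stored with margin $\kappa$. Let $V^a$ be the matrix supplied at $a$. Since $3K\zeta+K^2\zeta^{1/4}<1$, some neuron $i$ satisfies (5.2) for all $a<K$, and also $|\bar Y_{ic}(V^a)|\le\zeta^{1/4}$ for all $a<c$. Put
$$y_c=\bar Y_{ic}(W)\ge\kappa,\qquad R_a=\beta\sum_{c>a}y_c^2 .$$
By (B.2), $(1+\gamma)|w_i-v_i^a|^2\ge(1-o(1))R_a$. By (5.2), $y_a\ge(1-o(1))\,t|w_i-v_i^a|$. Consequently
$$R_{a-1}=R_a+\beta y_a^2\ge\big(1+2\gamma(1-3\gamma)\big)R_a\ge e^{2\gamma(1-4\gamma)}R_a .$$
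Now $R_{K-1}\ge\beta\kappa^2$, while $R_0\le2$ by (B.2). Thus $2\gamma(1-4\gamma)(K-1)\le\log\Lambda+O(1)$, which contradicts the choice of $K$.

By (5.1) and (B.1), the original algorithm succeeds with probability at most $2^{B+1}K^2e^{-2H}+\mathbf P(\mathcal E^c)=o(1)$. ∎

### Proof of Theorem 2

We remove the rounds one at a time, as in round elimination arguments [17]. Call a protocol *$A$-good* if, with probability at least $\exp(-e^{-A}kn)$, the players' data matrix is bounded and $D_\kappa(W)\le e^{-A}$.

*Removing a round.* Let $A$ be large, and take $\zeta=A^{-4}$ and $t=\sqrt A$. Consider an $A$-good protocol whose first player holds $b=\lceil n/\sqrt A\rceil$ datums, and assume the hypotheses of Proposition 2. Since $e^{-A}\le\zeta^{10}\pi$, the good event has probability at least $e^{-H}$, and on it $D_0(W)\le\zeta^5\pi$. So with probability at least $e^{-H}-e^{-2H}\ge e^{-2H}$, the good event occurs and (5.2) holds at $a=1$.

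Boundedness gives $\bar Y_{i1}(W)\le C_0A^{1/4}$. Hence $|W-V|^2/k\le CA^{-1/2}+12\zeta$, and
$$D_\kappa(V)\le2D_\kappa(W)+2C_0^2|W-V|^2/k\le A^{-1/3}.$$
By averaging, we can fix a position in the list and a value of the first block so that the following holds with probability at least
$$\exp(-2H-2\zeta^4kn)\ge\exp(-A^{-1/3}kn):$$
the remaining data are bounded, and the matrix in that position has deficit at most $A^{-1/3}$. (Short lists are padded with zero matrices.)

The messages of player 1 can now be computed by everyone. The other players therefore have a protocol with one round fewer, and it is $(\frac13\log A)$-good.

*Iteration.* Assume $\alpha\le1$ without loss of generality. Put
$$\Gamma=\frac{n^2}{q(B+n)}\le n,\qquad A_0=\tfrac12\log\Gamma,\qquad A_{r+1}=\tfrac13\log A_r .$$
By induction, $A_r$ is at least one sixth of the $(r+1)$-fold logarithm of $\Gamma$, as long as the latter is large. Taking $C_1$ large therefore makes $A_p$ exceed any prescribed constant $A_*$.

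Use $p+1$ blocks, of sizes $\lceil n/\sqrt{A_r}\rceil$ for $r=0,\dots,p-1$, followed by $\lfloor\alpha n/2\rfloor$. For large $A_*$ their total size is at most $\alpha n$. Let $k=\lfloor A_0^{-88}n/q\rfloor$. Since $n/q\ge\Gamma$, we have $k\ge1$ and
$$e^{-A_0}kn\ge\tfrac12\Gamma^{1/2}A_0^{-88}(B+n)\ge B+n. \tag{B.3}$$
The transcript has $p(p+1)kqn\le A_0^{-80}n^2$ bits. The hypotheses of Proposition 2 thus hold at every stage.

Suppose the algorithm succeeds with probability greater than $2e^{-n}$. Apply (5.1) with $\mathcal E$ the event that the players' data are bounded. By (B.3), we obtain an $A_0$-good protocol. After $p$ removals, the output is a fixed admissible matrix $V$.

Put $\eta=e^{-A_*}$. With probability at least $e^{-\eta kn}$, the last block is bounded and $D_\kappa(V)\le\eta$. On this event, the average of $Y_{ij}(V)$ over that block and the $k$ neurons is at least $\kappa-\sqrt{3\eta/\alpha}\ge\kappa/2$. Proposition 3 bounds the probability of this by $2^k\exp(-c\kappa^2\alpha^2kn)$, with $c>0$ absolute. This is a contradiction for large $A_*$. ∎

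## Appendix III

For a fixed neuron $i$, the products $u_i^{(j)}u_l^{(j)}$, $l\ne i$, are independent uniform signs. Coefficients computed from some groups of inputs may therefore be treated as fixed when a new group is analyzed.

*Lemma 4:* Fix $\gamma\in(0,1]$. Let $x_1,\dots,x_m$ be independent and uniform in $\mathbb B^N$, where $m\le2n$ and $N\ge\log^2n$. Let $c\in\mathbb R^m$ be fixed, and put $s_j=N^{-1}\sum_{l<j}c_lx_l$.

a) With probability $1-O(n^{-3})$, we have $|s_j|^2\le(1+\gamma)N^{-1}\sum_{l<j}c_l^2$ for all $j\le m+1$.

b) Suppose these bounds are at most $\sigma_j^2\le1$, and $\theta_j\ge0$ satisfy $2\exp(-\theta_j^2/2\sigma_j^2)\le\pi$. With probability $1-O(n^{-3})$,
$$\sum_j\big(|\langle x_j,s_j\rangle|-\theta_j\big)_+^2\le4m\pi+12\log n .$$
The same holds with the order of the indices reversed.

c) For each $j$, the crosstalk $N^{-1}\sum_{l\ne j}c_l\langle x_l,x_j\rangle$ exceeds $\theta$ in modulus with probability at most $2\exp(-\theta^2N/2|c|^2)$.

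*Proof:* Part a) is Bernstein's inequality for the $N$ independent squared coordinates of $s_j$. Part c) is Hoeffding's inequality given $x_j$.

For b), let $T_j$ be the $j$th summand if $|s_j|\le\sigma_j$, and zero otherwise. Given the earlier vectors, $\mathbf P(T_j>y)\le\pi e^{-y/2}$, so $\mathbf Ee^{T_j/4}\le1+\pi$. Apply Markov's inequality to $\exp(\sum_jT_j/4)$, and use a). ∎

### Proof of Theorem 1-b)

Fix a small rational $\gamma>0$. Put $\Lambda'=(1+\gamma)\Lambda/(1-10\gamma)$ and $\pi=2e^{-(1+\gamma)\Lambda}$. In the algorithm of Section III-B take
$$N_0=\lfloor(1-\gamma)n\rfloor,\qquad N_1=\lfloor\gamma n/2\rfloor,\qquad N_2=\lceil(n\pi+1)\log^3n\rceil=o(n).$$
Let $\lambda_j$ be $(1+2\Lambda'/N_0)^{(m-j)/2}$, rounded up to a multiple of $1/n$. If $\gamma$ is small in terms of $\varepsilon$, then $m\le(1-\gamma)N_0\log\Lambda'/(2\Lambda')$. Summing the geometric series gives
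$$\frac{1+\gamma}{N_0}\sum_{l>j}\lambda_l^2\le\frac{(1+2\gamma)\lambda_j^2}{2\Lambda'}\le1,\qquad\frac{1+\gamma}{N_0}\sum_l\lambda_l^2\le\Lambda^{-\gamma}. \tag{C.1}$$

*Margins.* The following estimates hold for all neurons simultaneously with probability $1-o(1)$. By the hypothesis on $\Lambda$, we have $2\exp(-\gamma^2\Lambda^\gamma/2)\le(\log n)^{-3}$. Lemma 4-b), applied to the past crosstalk, gives $|c|^2/N_1=O(\log^{-3}n)$.

For the future crosstalk, the exponent in Lemma 4-b) is $(1-4\gamma)^2\Lambda'/(1+2\gamma)\ge(1+\gamma)\Lambda$. Hence $|a|^2\le4m\pi+12\log n$, and $|a|^2/N_2=O(\log^{-2}n)$.

By Lemma 4-c), groups 1 and 2 each produce crosstalk at most $\gamma$ on every datum. From (3.1), (3.2), and $\lambda_j\ge1$,
$$Y_{ij}\ge\lambda_j+(P_j+c_j)+(F_j+a_j)-2\gamma\ge4\gamma\lambda_j-3\gamma\ge\gamma .$$
Lemma 4-a) and (C.1) give $|w_i|=o(1)$. The margin therefore exceeds any fixed $\kappa$.

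*Resources.* Each neuron stores $O(n)$ rational numbers of $O(\log n)$ bits. By Hoeffding's inequality, $a_j\ne0$ with probability at most $\pi$ for each pair $(i,j)$. So with probability $1-o(1)$ there are at most $s=\lfloor n^2\pi\log n\rfloor$ nonzero values in the whole network.

The next keeper wishing to speak is found by binary search, using $O(\log n)$ broadcasts. It sends $N_2+1$ bits of its datum and $O(\log n)$ bits for each nonzero value and its addressee. Considering $n\pi\le1$ and $n\pi>1$ separately, the total number of broadcasts needed is
$$O\big(s\log n+\min(s,n)N_2\big)=O(s\log^3n)=O\big((B+1)e^{-\gamma\Lambda}\log^4n\big).$$
This integer is less than $B+1$ for large $n$. ∎

### Proof of Theorem 3

During the pass, neuron $i$ records column $i$ of $U$. Any $N$ columns can afterwards be replayed in $mN$ broadcasts, by rows or by columns. During a replay, every neuron can multiply its matrix of products $u_i^{(j)}u_l^{(j)}$, or the transpose, by a private vector. It completes and rounds one output coordinate at a time, using $O(\log n)$ bits of scratch space.

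*An approximate solution.* Choose $\alpha/2<\alpha'<1$, and use a first group of $N=\lfloor\alpha'n\rfloor$ inputs. Let $X$, with rows $x_j$, be one neuron's matrix on this group.

We use the following case of Oymak and Tropp [21, Theorem II]. Let $m/N$ tend to a positive limit, and let $T$ be a closed subset of the unit ball of $\mathbb R^m$. Suppose that $\mathbf E\min_{y\in T}(\sqrt N|y|+\langle g,y\rangle)$, with $g$ standard Gaussian, is at least a positive constant times $\sqrt N$. Then $\min_{y\in T}|X^{\mathsf T}y|$ is at least half this expectation, with probability $1-O(m^{-2})$.

For the set of nonnegative unit vectors, the expectation is at least $\sqrt N-\sqrt{m/2}$. The convex hull of the $x_j$ is therefore at distance $\Omega(1)$ from the origin. Hence some $w^*$ with $|w^*|=O(1)$ satisfies $\langle x_j,w^*\rangle\ge1$ for all $j$.

Run gradient descent from zero, with step $C_0^{-2}$, on
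$$f(w)=\frac1{2n}\sum_j(1-\langle x_j,w\rangle)_+^2 .$$
If $U$ is bounded, then after $T_0$ steps $f\le C_0^2|w^*|^2/2T_0$ and $|w|\le2|w^*|$. Each step takes two replays. Round residuals to multiples of $\delta$ and weights to multiples of $\delta/\sqrt n$. This changes the final $w$ by $O_{T_0}(\delta)$, and by (F4) each vector occupies $O(n)$ bits.

Let $\epsilon_0$ be a small power of $1/2$. With suitable constants $T_0$ and $\delta$, every neuron obtains weights of norm $O(1)$ whose fields $Y_j$ satisfy $\sum_j(1-Y_j)_+^2\le\epsilon_0^6n$.

*Repair.* Put $\epsilon_r=2^{-r}\epsilon_0$. Let $a_j^0$ be the least nonnegative multiple of $\epsilon_0$ with $Y_j+a_j^0\ge1-\epsilon_0$. Then $a_j^0\le(1-Y_j)_+$. We maintain
$$|a^r|\le\epsilon_r^3\sqrt n. \tag{C.2}$$
Stage $r$ uses $N_r=\lceil\epsilon_rn\rceil$ fresh inputs, and we again write $x_j$ for the rows on these inputs. One replay computes the weights $N_r^{-1}\sum_ja_j^rx_j$, rounded to multiples of $\epsilon_r^5/\sqrt n$. A second replay computes the resulting increase in each $Y_j$, which we write as $a_j^r-y_j$. Let $a_j^{r+1}$ be the least nonnegative multiple of $\epsilon_{r+1}$ that is at least $y_j-\epsilon_r$. Then $Y_j+a_j$ falls by at most $\epsilon_r$ during the stage, and $a_j^{r+1}\le(y_j-\epsilon_r/2)_+$.

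The shortfall $y_j$ consists of past crosstalk, future crosstalk, and rounding error. Apply Lemma 4-b) in both directions, with $\sigma_j^2=2\epsilon_r^5$ and $\theta_j=\epsilon_r/4$. This gives
$$|a^{r+1}|\le2\Big(8me^{-1/(64\epsilon_r^3)}+12\log n\Big)^{1/2}+C_0\epsilon_r^5\sqrt n,$$
which preserves (C.2) as long as $\epsilon_r>1/\log n$.

The first stage with $\epsilon_r\le1/\log n$ is the last, and its weights are not rounded. By Lemma 4-c), all its shortfalls are at most $\epsilon_r$. All final fields are therefore at least $1-3\epsilon_0\ge1/2$, and $|w_i|=O(1)$ by Lemma 4-a). The failure probabilities, summed over all neurons and stages, are $o(1)$.

*Resources.* The stages use at most $3\epsilon_0n$ inputs, which are available when $\epsilon_0$ is small. All replays together cost $O(n^2)$ broadcasts. By (F4), each $a^r$ occupies $O(n)$ bits, and only two are held at a time. The rounded weights occupy $O(\sum_r\epsilon_rn\log(1/\epsilon_r))=O(n)$ bits. The last stage has $O(n/\log n)$ weights of $O(\log n)$ bits. Hence $q=O(1)$. ∎

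### Proof of Proposition 1

Let $Q$ be the orthogonal projection onto the null space of $U$. With probability $1-o(1)$, $U$ is bounded, and every matrix obtained from it by deleting one column has all $m$ singular values at least $c\sqrt n$, where $c=c(\alpha)>0$ [22]. For each $i$ there is then a null vector of norm $O(1)$ with $i$th coordinate one, so $Q_{ii}=\Omega(1)$. For a standard Gaussian vector $g$, it follows that $|g|\le n$ and $\min_i|(Qg)_i|\ge n^{-2}$ with probability $1-o(1)$. By averaging, fix one $g$ for which this holds with probability $1-o(1)$ over $U$.

Neuron $j\le m$ records row $j$ of $U$, and neuron $i$ records column $i$. A product of $U$ or $U^{\mathsf T}$ with a publicly known vector then costs $O(n\log n)$ broadcasts at precision $n^{-10}$. Starting from $g$, iterate
$$v\mapsto v-U^{\mathsf T}Uv/(C_0^2n).$$
After $O(\log n)$ steps, $|v-Qg|\le n^{-4}$. Set $w_i=e_i-v/v_i$, where $e_i$ is the $i$th coordinate vector. Then $w_{ii}=0$ and
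$$Y_{ij}=1-u_i^{(j)}\langle u^{(j)},v\rangle/v_i=1-o(1).\qquad∎$$
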